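# FIFTH ORDER CONVERGENCE OF A MODIFIED SHARMA–GUPTA METHOD AT CONICAL SOLUTIONS OF NONSMOOTH EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks whether the four evaluations of the Sharma–Gupta method can give order five when the operator is not differentiable at the solution. We assume that the operator is smooth in polar coordinates, with invertible derivative, in one cone with vertex at the solution. The original method may then have order only three. We show that it is the endpoint of a family whose other members, followed by a small shift into the cone, converge locally with order five. If the midpoint node is kept, order 14/3 is attainable. Both exponents are optimal in the worst case among deterministic steps that use the operator and its derivative at the current point and one more value of each. The assumption holds in almost every direction at BD-regular solutions of the usual nonsmooth equations for complementarity problems with analytic data, without strict complementarity.

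**AMS Subject Classification:** 65J15, 65H10, 49M15, 90C33

**Key Words:** nonsmooth equation, Banach space, multipoint method, recurrence relation, optimal order

## 1. Introduction

Consider the equation $T(x)=0$, where $T:\Omega\subseteq X\to Y$, the spaces $X,Y$ are real Banach spaces and $\Omega$ is open. With $\Gamma_n=[T'(x_n)]^{-1}$, the method of Sharma and Gupta [1] is

$$
\begin{aligned}
y_n&=x_n-\tfrac12\Gamma_nT(x_n),\\
z_n&=x_n-[T'(y_n)]^{-1}T(x_n),\\
x_{n+1}&=z_n-\big(2[T'(y_n)]^{-1}-\Gamma_n\big)T(z_n).
\end{aligned}\tag{1}
$$

Jaiswal and Panday [2] studied its semilocal convergence, with R-order five, when $T''$ is Lipschitz. Later work on fifth order methods, such as [3, 4], places conditions on $T'$ alone, but still requires differentiability at the solution $x^*$.

A step of (1) never evaluates $T'$ much closer to $x^*$ than half the current error. It reaches $x^*$ only by extrapolating two inverses. This suggests a question: *can these evaluations give order five when $T'(x^*)$ does not exist?*

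For strongly semismooth equations, two generalized Newton steps use the same number of evaluations and give order four [5, 6]. Superlinear convergence is known for quadrature variants [7] and for methods that reuse derivatives [8]. In one dimension, Potra, Qi and Sun [9] obtain order two from two function values. High orders at degenerate solutions are known for interior-point methods [10], which use the explicit form of a linear complementarity problem. We know of no earlier method that exceeds order four at a nondifferentiable solution using only two values of $T$ and two of $T'$.

Let $T(x^*)=0$, and let $B(x,r)$ denote an open ball. We call a unit vector $\xi$ a *regular direction*, with constants $0<\rho\le\frac12$ and $K\ge1$, if the following hold for $(r,v)\in[0,\rho)\times B(\xi,\rho)$.

**(C1)** $x^*+rv\in\Omega$ and $T(x^*+rv)=r\Phi(r,v)$, where $\Phi$ is of class $C^4$ and its derivatives of orders $0,\dots,4$ are bounded by $K$.

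**(C2)** $\partial_v\Phi(r,v)$ is invertible and $\|[\partial_v\Phi(r,v)]^{-1}\|\le K$.

The directional derivative $\Phi(0,\cdot)$ may be nonlinear, as it is for a Euclidean norm. So $T''$ may be unbounded even inside the cone. For $r>0$, differentiation gives

$$
T'(x^*+rv)=\partial_v\Phi(r,v),\qquad T'(x^*+rv)v=\Phi(r,v)+r\,\partial_r\Phi(r,v).\tag{2}
$$

We call $x$ *$\varepsilon$-aligned* if $x=x^*+\varepsilon v$ with $\|v-\xi\|\le\rho/2$. In that case $\frac34\varepsilon\le\|x-x^*\|\le\frac54\varepsilon$.

For $0<\theta\le\frac12$ and $0<\omega\le1$ with $2\omega\ne3\theta$, put

$$
\mu=\frac{\omega(\omega-\theta)}{1-\theta},\quad
\nu=\frac{\omega^2(2\omega-3\theta)}{2-3\theta},\quad
\kappa=\frac{\omega^2(1-\omega)}{\theta(2-3\theta)},\quad
\beta=\omega(1-\omega)-(1-2\theta)\kappa .
$$

With $\Gamma=[T'(x)]^{-1}$, define a step $x\mapsto\hat x$ by

$$
\begin{aligned}
u&=\Gamma T(x),\qquad y=x-\theta u,\\
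b&=\frac1{2\theta}\big([T'(y)]^{-1}T(x)-u\big),\qquad z=x-\omega u-\mu b,\\
\hat x&=x-u-b-\nu^{-1}M\big[T(z)-(1-\omega)T(x)-Db\big],
\end{aligned}\tag{3}
$$

where

$$
M=\frac{[T'(y)]^{-1}-(1-\theta)\Gamma}{\theta},\qquad
D=\frac{\theta}{1-\theta}\big[\beta T'(x)+(1-2\theta)\kappa T'(y)\big].
$$

For $(\theta,\omega)=(\frac12,1)$ this is exactly (1). In general it needs as many evaluations and linear solves as (1), plus the product $Db$. Set $\omega^*=\theta(3-4\theta)/(2-3\theta)$. We study two variants, each with an exponent $p$:

**(A)** $\theta\in(0,\frac12)$ is fixed, $\omega=\omega^*$ and $p=5$;

**(B)** $\theta=\frac12$, $\omega=1-\|u\|^{1/3}$ and $p=\frac{14}3$.

Variant (A) tends to (1) as $\theta\to\frac12$. A convenient member is

$$
\theta=\tfrac25,\quad\omega=\tfrac7{10},\quad\mu=\tfrac7{20},\quad\nu=\tfrac{49}{400},\quad D=\tfrac7{800}\big[9T'(x)+7T'(y)\big].\tag{4}
$$

Sections 2 and 3 show that, under (C1)–(C2), each variant followed by a small shift along $\xi$ converges locally with order $p$. Section 4 proves matching worst-case bounds for a single deterministic step. For smooth operators the same number of evaluations gives order six [11], so a conical solution costs exactly one order. Section 5 gives an example in which (1) has order three.

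Several ingredients have earlier sources. Smooth paths ending at a degenerate solution are used in [10], and convergence from cones goes back to Griewank's work on singular equations [12]. Tuning a node to gain an order is Jarratt's idea [13]. Extensions of (1) with a free node, for smooth operators, appear in [14]. Our main tool is the parabola through $x$, $y$ and the unknown solution, along which $T$ is smooth up to the endpoint.

In Sections 1 and 2, the constants in $O(\cdot)$ and the meaning of "small" depend only on $\theta,\rho,K$, unless stated otherwise.

**Lemma 1.** *Assume (C1)–(C2), and let $x$ be $\varepsilon$-aligned with $\varepsilon$ small. Put $w=x-u-x^*$ and, for $0\le t<1$,*

$$
\gamma(t)=x^*+(1-t)\Big[x-x^*+\frac{t\,w}{1-\theta}\Big],\qquad G(t)=T(\gamma(t))-(1-t)T(x).
$$

*Then, uniformly in $t$:*

*(a) $w=O(\varepsilon^2)$, $\ \varepsilon/2\le\|u\|\le2\varepsilon$, $\ \gamma(0)=x$, $\ \gamma(\theta)=y$ and $\|[T'(y)]^{-1}\|\le K$;*

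*(b) $G(t)=(1-t)[a_1t+a_2t^2+a_3t^3+E(t)]$, where $a_j=O(\varepsilon^{j+1})$ and $E,E'=O(\varepsilon^5)$;*

*(c) $H:=T'(y)-T'(x)=O(\varepsilon)$ and $T'(\gamma(t))=T'(x)+(t/\theta)H+O(\varepsilon^2)$;*

*(d) if $\|k\|\le(1-t)\varepsilon\rho/4$, then*

$$
T(\gamma(t)+k)=T(\gamma(t))+T'(\gamma(t))k+O\Big(\frac{\|k\|^2}{(1-t)\varepsilon}\Big).
$$

*Proof.* Write $x=x^*+\varepsilon v_0$. By (2), $w=\varepsilon^2\Gamma\,\partial_r\Phi(\varepsilon,v_0)$, which gives the bounds on $w$ and $u$. The values of $\gamma$ follow by substitution. Moreover $\gamma(t)=x^*+r(t)v(t)$, where

$$
r(t)=(1-t)\varepsilon,\qquad v(t)=v_0+\frac{t\,w}{(1-\theta)\varepsilon}.
$$

The path $(r(t),v(t))$ is affine with velocity $O(\varepsilon)$, and $\|v(t)-\xi\|<3\rho/4$ for small $\varepsilon$. Thus (C2) applies at $y$, which completes (a).

Let $\Psi(t)=\Phi(r(t),v(t))$. Then $\Psi^{(j)}=O(\varepsilon^j)$ for $j\le4$, and $G(t)=(1-t)\varepsilon[\Psi(t)-\Psi(0)]$. Taylor's formula gives (b).

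Similarly, $T'(\gamma(t))=\partial_v\Phi(r(t),v(t))$ has first derivative $O(\varepsilon)$ and second derivative $O(\varepsilon^2)$. Linear interpolation at $0$ and $\theta$ gives (c).

For (d), expand $T(\gamma(t)+k)=r(t)\Phi\big(r(t),v(t)+k/r(t)\big)$ in the second argument. □

Next we record the required properties of the scalar coefficients.

**Lemma 2.** *Let $R[g]=g(\omega)-\beta g'(0)-\kappa g'(\theta)$. Then*

$$
R[(1-t)t]=R[(1-t)t^2]=0,\qquad R[(1-t)t^3]=\omega^2(1-\omega)(\omega-\omega^*),\tag{5}
$$

$$
\mu+\frac{\theta(\beta-\kappa)}{1-\theta}=\nu,\qquad
\frac{\mu\omega}{\theta}-\frac{\theta\kappa}{1-\theta}=\frac\nu\theta .\tag{6}
$$

*Proof.* The three values in (5) are

$$
\omega(1-\omega)-\beta-(1-2\theta)\kappa,\qquad \omega^2(1-\omega)-\theta(2-3\theta)\kappa,\qquad \omega^3(1-\omega)-\theta^2(3-4\theta)\kappa ,
$$

and we insert the definitions. The first left side in (6) equals $\omega^2-2\theta\kappa=\nu$. The second equals

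$$
\frac{\omega^2}{1-\theta}\Big[\frac{\omega-\theta}{\theta}-\frac{1-\omega}{2-3\theta}\Big]=\frac{\omega^2(2\omega-3\theta)}{\theta(2-3\theta)}.\qquad\square
$$

## 2. Recurrence Relations for the Method

We begin with the error of one step.

**Lemma 3.** *Under the assumptions of Lemma 1, the step (3) is well defined in both variants, and*

$$
\hat x-x^*=O(\Delta),\qquad \Delta=(1-\omega)\,|\omega-\omega^*|\,\varepsilon^4+\frac{\varepsilon^5}{1-\omega}.\tag{7}
$$

*In particular, $\|\hat x-x^*\|\le C\varepsilon^p$ with $C=C(\theta,\rho,K)\ge1$.*

*Proof.* In (A) we have

$$
1-\omega=\frac{2(1-\theta)(1-2\theta)}{2-3\theta}>0,\qquad 2\omega-3\theta=\frac{\theta^2}{2-3\theta}>0 .
$$

In (B), $1-\omega$ is comparable to $\varepsilon^{1/3}$ and $\nu\to1$ as $\varepsilon\to0$. So for small $\varepsilon$, both variants have $1-\omega\ge\varepsilon$ and $\nu^{-1}=O(1)$.

We have $\gamma'(t)=-u+(\theta-2t)w/(1-\theta)$ and $T(x)=T'(x)u=T'(y)(u+2\theta b)$. Hence

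$$
G'(0)=\frac{\theta}{1-\theta}T'(x)w,\qquad
G'(\theta)=T'(y)\Big[2\theta b-\frac{\theta}{1-\theta}w\Big].\tag{8}
$$

Put $q=w-b=x-u-b-x^*$. By (8),

$$
G'(\theta)-(1-2\theta)G'(0)=-2\theta\,T'(y)q+\frac{\theta(1-2\theta)}{1-\theta}Hw .
$$

The left side is $O(\varepsilon^3)$ by Lemma 1(b), because $a_1$ cancels. Also $Hw=O(\varepsilon^3)$. Therefore $q=O(\varepsilon^3)$.

Since $\gamma(\omega)=x-\omega u-\mu w$, we have $z=\gamma(\omega)+\mu q$. Lemma 1(d) applies because $1-\omega\ge\varepsilon$. Together with Lemma 1(c), it gives

$$
T(z)-(1-\omega)T(x)=G(\omega)+\mu\Big[T'(x)+\frac\omega\theta H\Big]q+O\Big(\frac{\varepsilon^5}{1-\omega}\Big).\tag{9}
$$

By Lemma 1(b) and (5),

$$
G(\omega)=\beta G'(0)+\kappa G'(\theta)+O(\Delta).
$$

Insert this in (9), and use (8) with $w=b+q$. The terms in $b$ add up to $Db$. By (6), the terms in $q$ add up to $\nu Wq$, where $W=T'(x)+H/\theta$. Thus

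$$
T(z)-(1-\omega)T(x)-Db=\nu Wq+O(\Delta).
$$

From $[T'(y)]^{-1}=\Gamma-\Gamma H\Gamma+O(\varepsilon^2)$ we get $M=\Gamma-\Gamma H\Gamma/\theta+O(\varepsilon^2)$, and so $MW=I+O(\varepsilon^2)$. It follows that

$$
\hat x-x^*=(I-MW)q+O(\Delta)=O(\Delta).
$$

In (A) the first term of $\Delta$ vanishes. In (B) we have $\omega^*=1$, and both terms are $O(\varepsilon^{14/3})$. □

The point $\hat x$ may lie outside the cone, where nothing has been assumed. We therefore iterate with a shift:

$$
x_{n+1}=\hat x_n+\varepsilon_{n+1}\xi,\qquad \varepsilon_{n+1}=\lambda_n\|u_n\|^p .\tag{10}
$$

Let $\Lambda_0=64C/\rho$. We allow two choices of $\lambda_n$, each with an auxiliary sequence $\zeta_n$:

$$
\lambda_n=\Lambda\ge\Lambda_0,\qquad \zeta_n=(32\Lambda)^{1/(p-1)}\varepsilon_n;\tag{11}
$$

$$
\lambda_n=\log(1/\|u_n\|),\qquad \zeta_n=\varepsilon_n\log(1/\varepsilon_n).\tag{12}
$$

Choice (12) requires no knowledge of $\rho$ or $K$.

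**Lemma 4.** *Assume (C1)–(C2), and let $x_0$ be $\varepsilon_0$-aligned with $\varepsilon_0$ small (depending also on $\Lambda$ in case (11)). Then for all $n\ge0$:*

*(I) $x_n$ is well defined and $\varepsilon_n$-aligned;*

*(II) $\varepsilon_{n+1}\le32\lambda_n\varepsilon_n^p\le\varepsilon_n/2$;*

*(III) $\zeta_{n+1}\le\zeta_n^p$.*

*Proof.* Suppose (I) holds for $n$ and $\varepsilon_n\le\varepsilon_0$. Put $s=\log(1/\varepsilon_n)$. Lemma 1(a) gives $\varepsilon_n/2\le\|u_n\|\le2\varepsilon_n$, so in case (12) we have $\Lambda_0\le\lambda_n\le2s$. In both cases (II) follows. By Lemma 3,

$$
\Big\|\frac{x_{n+1}-x^*}{\varepsilon_{n+1}}-\xi\Big\|=\frac{\|\hat x_n-x^*\|}{\lambda_n\|u_n\|^p}\le\frac{32C}{\Lambda_0}=\frac\rho2 .
$$

This is (I) for $n+1$.

In case (11), (III) is immediate from (II). In case (12), we have $\varepsilon_{n+1}\le64s\varepsilon_n^p$, and $t\log(1/t)$ increases for small $t$. Hence $\zeta_{n+1}\le64ps^2\varepsilon_n^p\le(s\varepsilon_n)^p$, since $p>2$ and $s$ is large. □

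## 3. Local Convergence

**Theorem 5.** *Let $T(x^*)=0$ and let $\xi$ satisfy (C1)–(C2). Use variant (A) or (B) in the iteration (10), with (11) or (12). If $x_0$ is $\varepsilon_0$-aligned and $\varepsilon_0$ is sufficiently small, then the iteration is well defined, $\zeta_0<1$, and*

$$
\|x_n-x^*\|\le2\,\zeta_0^{\,p^n}.\tag{13}
$$

*Thus the R-order is at least $5$ for (A) and at least $14/3$ for (B). With (11), the same is true of the Q-order.*

*If every unit vector is regular with the same constants, no shift is needed: $x_{n+1}=\hat x_n$ reaches $x^*$ or converges to it with Q-order at least $p$, from every sufficiently close starting point.*

*Proof.* Lemma 4 gives $\|x_n-x^*\|\le2\varepsilon_n\le2\zeta_n\le2\zeta_0^{p^n}$. Since $\varepsilon_n$ is comparable to $\|x_n-x^*\|$, relation (II) gives the Q-order in case (11). For the last assertion, apply Lemma 3 at each step with $\xi=(x_n-x^*)/\|x_n-x^*\|$. □

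For a large class of equations, $\xi$ can be chosen at random. Call a function near $x^*\in\mathbb R^d$ *elementary* if it is obtained from the coordinates by finitely many operations of two kinds:

- substituting functions already obtained into a real analytic function;
- taking an entry of $|S|=(S^2)^{1/2}$, where $S$ is a symmetric matrix of functions already obtained.

The class is closed under absolute values, minima and maxima. It is also closed under Euclidean norms, since $\|a\|$ is the first entry of $\left|\begin{pmatrix}0&a^{\mathsf T}\\a&0\end{pmatrix}\right|$. It therefore covers the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$, as well as the projection $(S+|S|)/2$ onto the semidefinite cone.

The next proof is the reduction argument of analytic perturbation theory [15, Chapter II], with parameters.

**Lemma 6.** *Let $f$ be elementary. For almost every $v_0\in\mathbb R^d$ there is a function $F$, analytic near $(0,v_0)$, such that $f(x^*+rv)=F(r,v)$ there whenever $r\ge0$.*

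*Proof.* The property holds for coordinates and is preserved by analytic substitution. By a countable covering, it suffices to prove the following claim. If $S(r,v)$ is a symmetric matrix, analytic on $(-a,a)\times V$ with $V$ a ball, then for almost every $v_0\in V$ the restriction of $|S|$ to $r\ge0$ extends analytically near $(0,v_0)$.

We use induction on the size of $S$. The cases of size zero and of $S\equiv0$ are trivial. Otherwise write $S=r^jS_1$, where $S_1$ is analytic and $S_1(0,\cdot)\not\equiv0$. Then $|S|=r^j|S_1|$ for $r\ge0$, and $S_1(0,v_1)\ne0$ for almost every $v_1$.

Near such a point $(0,v_1)$, the spectral projection for the eigenvalues close to zero is analytic. Gram–Schmidt orthogonalization then gives an analytic orthogonal matrix $U$ with $U^{\mathsf T}S_1U=\operatorname{diag}(S_2,S_3)$, where $S_2$ is invertible and of positive size. The matrix $|S_2|$ is analytic, and the induction hypothesis applies to $S_3$. Countably many of these neighbourhoods cover almost all of $V$. □

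As in [6], a zero $x^*$ is *BD-regular* if every limit of Jacobians $T'(x_k)$, along points of differentiability $x_k\to x^*$, is nonsingular.

**Theorem 7.** *Let $T$ map a neighbourhood of $x^*\in\mathbb R^d$ into $\mathbb R^d$ and have elementary components. Let $x^*$ be a BD-regular zero. Then almost every unit vector $\xi$ is regular. For each such $\xi$ and every $\bar x\ne x^*$ sufficiently close to $x^*$, the iteration (10) started at*

$$
x_0=\bar x+\|T(\bar x)\|^{1/2}\xi
$$

*satisfies (13).*

*Proof.* The set of vectors $v_0$ in Lemma 6 is invariant under positive scaling, so it contains almost every unit vector $\xi$. Since $T(x^*)=0$, the analytic extension has the form $r\Phi(r,v)$. By (2), $\partial_v\Phi(0,\xi)$ is a limit of Jacobians, so it is invertible. Hence (C1)–(C2) hold for small $\rho$ and large $K$.

The map $T$ is Lipschitz near $x^*$, say with constant $L$, because $(S+|S|)/2$ is a metric projection. The limiting Jacobians $A$ thus form a compact set of invertible matrices, and $\|Av\|\ge3c\|v\|$ for some $c>0$. By (2), for each regular direction $\xi'$ we have $\|T(x^*+r\xi')\|\ge2cr$ for small $r$. A finite $(c/L)$-net of regular directions now gives $\|T(x)\|\ge c\|x-x^*\|$ near $x^*$.

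Put $\varepsilon_0=\|T(\bar x)\|^{1/2}$. Then $\|(x_0-x^*)/\varepsilon_0-\xi\|\le\varepsilon_0/c$, and $\varepsilon_0\to0$ as $\bar x\to x^*$. So Theorem 5 applies. □

The neighbourhood and the constants in Theorem 7 depend on $\xi$.

## 4. Optimality of the Orders

Work in Euclidean $\mathbb R^6$. Fix a unit vector $\xi$ and put $x_0=\varepsilon\xi$. A *rule* is any deterministic procedure of the following kind. It receives $\varepsilon$, $\xi$, $T(x_0)$ and $T'(x_0)$. It then requests one value $T(z)$ and one derivative $T'(y)$, in either order, at adaptively chosen points of the unit ball. Finally it returns a point $\hat x$. A *midpoint rule* is one that takes $y=x_0-\frac12[T'(x_0)]^{-1}T(x_0)$.

We compare two operators with the same data, as in [16], and hide their difference in directions orthogonal to the queries, as in [17].

**Theorem 8.** *There are absolute constants $K,c,\bar\varepsilon>0$ with the following property. For every $0<\varepsilon<\bar\varepsilon$ and every rule, there is a map $T:\mathbb R^6\to\mathbb R^6$ such that:*

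- *$T$ is elementary, is differentiable at $x_0$ and $y$, and has a unique zero $x^*$, which is BD-regular;*
- *$\xi$ is regular with constants $\frac12$ and $K$, and $x_0$ is $\varepsilon$-aligned;*
- *$\|\hat x-x^*\|\ge c\,\varepsilon^5$.*

*For a midpoint rule, the last bound can be replaced by $c\,\varepsilon^{14/3}$.*

*Proof.* The symbols $\gtrsim$, $\lesssim$ and $\asymp$ hide absolute constants. We shall choose orthonormal vectors $e_1=\xi,e_2,e_3,e_4$, with coordinates $t,t_2,t_3,t_4$, and use the two maps

$$
T_\pm(x)=x-(t-\varepsilon)^2e_2-\varphi(t,t_2)\,e_3\mp h(t,t_2,t_3)\,e_4 .\tag{14}
$$

Their unique zeros are

$$
x^*_\pm=\varepsilon^2e_2+\delta e_3\pm h^*e_4,\qquad \delta=\varphi(0,\varepsilon^2),\qquad h^*=h(0,\varepsilon^2,\delta).
$$

We impose three requirements:

1. $\varphi$, $h$ and their gradients vanish at $x_0$.
2. $h(z)=0$ and $\nabla h(y)=0$.
3. $\varphi(z)=0$ if $z$ is requested first, and $\nabla\varphi(y)=0$ if $y$ is requested first.

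The choices can be made in a consistent order. The initial data are $T(x_0)=x_0$ and $T'(x_0)=I$, and they determine the first requested point. Choose $e_2$ orthogonal to that point and to $e_1$. By requirements 2 and 3, the answer there is the same as for the map $x-(t-\varepsilon)^2e_2$. This answer determines the second point. Now choose $e_3,e_4$ orthogonal to $e_1,e_2,y,z$. In particular $t_3(y)=t_3(z)=0$.

Both signs in (14) give the same data, so for one of them the error is at least $|h^*|$. It remains to construct $\varphi$ and $h$. Write $\sigma=t(y)$ and $\tau=t(z)$.

**Case 1: $z$ is requested first.** Here $t_2(z)=0$. Take $\varphi=t_2(\varepsilon-t)$, so that $\delta=\varepsilon^3$, and write $\eta=t_2(y)$.

If $|\sigma|\ge\varepsilon/10$, take $h=t_3(t-\varepsilon)(t-\sigma)$. Then $|h^*|=\varepsilon^4|\sigma|\ge\varepsilon^5/10$.

If $|\sigma|<\varepsilon/10$ and $N:=|\eta-\varepsilon^2|\ge\varepsilon^2/4$, take

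$$
h=t_3\,\frac{(\varepsilon-\sigma)t_2-\eta(\varepsilon-t)}{\varepsilon+|\eta|}.
$$

Then

$$
|h^*|=\varepsilon^4\,\frac{|\varepsilon^2-\sigma\varepsilon-\eta|}{\varepsilon+|\eta|}\ge\varepsilon^4\,\frac{3N/5}{9N/\varepsilon}=\frac{\varepsilon^5}{15}.
$$

If $|\sigma|<\varepsilon/10$ and $N<\varepsilon^2/4$, take

$$
h=t_2\Big[\frac{(\varepsilon-\sigma)^2}{2\eta}\,t_2+(t-\sigma)^2-(\varepsilon-\sigma)^2\Big].
$$

Since $\varepsilon^2/(2\eta)\le\frac23$, we get $h^*\le\varepsilon^2[\sigma^2-(\varepsilon-\sigma)^2/3]\le-\varepsilon^4/4$.

In all three subcases, the requirements follow by substitution.

**Case 2: $y$ is requested first.** Here $t_2(y)=0$. Put $m=|\varepsilon-3\sigma|+\varepsilon^2$. Choose $\iota=\pm1$ with $\iota(\varepsilon-3\sigma)\ge0$, and take

$$
\varphi(t)=\int_t^\varepsilon(\varepsilon-r)(r-\sigma)(r-\sigma+\iota)\,dr .
$$

Then $\varphi(\varepsilon)=\varphi'(\varepsilon)=\varphi'(\sigma)=0$, and

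$$
\delta=\frac{\varepsilon^2|\varepsilon-3\sigma|}{6}+\frac{\varepsilon^2(\varepsilon-3\sigma)^2}{18}+\frac{\varepsilon^4}{36}\asymp\varepsilon^2m .
$$

If $\sigma\notin[0.3\varepsilon,0.4\varepsilon]$, then $m\ge\varepsilon/10$, and $h=t_2t_3$ gives $h^*=\varepsilon^2\delta\gtrsim\varepsilon^5$.

If $\sigma\in[0.3\varepsilon,0.4\varepsilon]$ and $|\tau|\ge\varepsilon/4$, then $h=(t-\varepsilon)^2(t-\sigma)^2(t-\tau)$ gives $|h^*|\gtrsim\varepsilon^5$.

There remains $\sigma\in[0.3\varepsilon,0.4\varepsilon]$ with $|\tau|<\varepsilon/4$. This range contains the nodes of the sixth order Jarratt methods, and here we use a nonsmooth term. Define

$$
\psi(t)=\frac{t(t-\varepsilon)^2\,[2\sigma(\varepsilon-2\sigma)+(3\sigma-\varepsilon)t]}{m},
$$

$$
s=t_3-\frac{\delta(t-\varepsilon)(t-\sigma)}{\varepsilon\sigma},\qquad \chi=\sqrt{t^2+s^2}-t .
$$

Direct calculation gives $\psi(0)=\psi(\varepsilon)=\psi'(\varepsilon)=\psi'(\sigma)=0$. At $x_0$ and $y$ we have $s=0<t$, so $\chi$ and $\nabla\chi$ vanish there. At $x^*_\pm$ we have $s=t=0$, so $\chi=0$.

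The bracket in $\psi(\tau)$ is at least $0.16\varepsilon^2-0.05\varepsilon^2$. Also $|s(z)|\asymp\delta$, and $|\varphi'(t)|\lesssim\varepsilon^2$ for $|t|\le\varepsilon/4$. Hence

$$
|\psi(\tau)|\gtrsim\frac{\varepsilon^4|\tau|}{m},\qquad
\chi(z)\gtrsim\frac{\delta^2}{|\tau|+\delta},\qquad
|\varphi(\tau)|\lesssim\delta\Big(1+\frac{|\tau|}m\Big).\tag{15}
$$

Let $k=\chi\pm\psi$, with the sign chosen so that $k(z)=\chi(z)+|\psi(\tau)|>0$, and take

$$
h=\frac{k(z)\,\varphi-\varphi(\tau)\,k}{k(z)+|\varphi(\tau)|}.
$$

The three requirements hold, $0<h^*\le\delta$, and

$$
\frac1{h^*}=\frac1\delta+\frac{|\varphi(\tau)|}{\delta\,k(z)}\lesssim\frac1\delta+\frac{1+|\tau|/m}{k(z)}.\tag{16}
$$

If $|\tau|\ge\varepsilon m$, the first bound in (15) gives $k(z)\gtrsim\varepsilon^5(1+|\tau|/m)$. If $|\tau|<\varepsilon m$, the second gives $k(z)\gtrsim\varepsilon^3m\ge\varepsilon^5$. Since $\delta\gtrsim\varepsilon^4$, (16) yields $h^*\gtrsim\varepsilon^5$ in either event.

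**Midpoint rules.** The point $y=x_0/2$ is determined by the initial data, so we may assume that it is requested first. Use the function $\varphi$ of Case 2 with $\sigma=\varepsilon/2$. Then $m\asymp\varepsilon$ and $\delta\asymp\varepsilon^3$.

If $|\tau|\ge\varepsilon/4$, take

$$
h=\varepsilon(t-\varepsilon)^2\big[\varepsilon-4t-(\varepsilon-4\tau)t^2/\tau^2\big].
$$

It meets the requirements and has $h^*=\varepsilon^4$.

If $|\tau|<\varepsilon/4$, define $\psi,\chi,k,h$ as in the last subcase of Case 2. Now $\psi(t)=\varepsilon t^2(t-\varepsilon)^2/(2m)$, and the last two bounds in (15) remain valid. Comparing $|\tau|$ with $\varepsilon^{4/3}$, we find

$$
k(z)\gtrsim\varepsilon^2\tau^2+\frac{\varepsilon^6}{|\tau|+\varepsilon^3}\gtrsim\varepsilon^{14/3}.
$$

So (16) gives $h^*\gtrsim\varepsilon^{14/3}$.

**Verification of the hypotheses.** In every case $|\delta|+|h^*|\lesssim\varepsilon^2$. Thus $x_0$ is $\varepsilon$-aligned when $\varepsilon$ is small.

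Each $T_\pm$ is a polynomial of degree at most five with uniformly bounded coefficients, possibly plus a term $a\chi e_4$ with $|a|\le1$. When this term is present, $s(x^*+rv)=rS(r,v)$ for a polynomial $S$ with uniformly bounded coefficients. Therefore

$$
\chi(x^*+rv)=r\Big[\sqrt{t(v)^2+S(r,v)^2}-t(v)\Big].
$$

Since $t(v)>\frac12$ on $B(\xi,\frac12)$, condition (C1) holds with an absolute constant. In an orthonormal basis extending $e_1,\dots,e_4$, the Jacobians of $T_\pm$ on bounded sets are uniformly bounded and triangular with unit diagonal. This gives (C2) and BD-regularity. □

Thus neither exponent in Lemma 3 can be improved, and moving the node $\frac12$ is necessary for order five. Theorem 8 concerns the worst case of a single step. It makes no claim about methods with memory or about the rate for each fixed equation.

## 5. Numerical Result

In $X=Y=C[0,1]$, consider the integral equation $T(x)=0$, where

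$$
T(x)(s)=x(s)+\int_0^1\big[\min\{x(t),0\}+x(t)^2+8x(t)^3\big]\,dt .
$$

The operator is not differentiable at the solution $x^*=0$. For $v$ near $\xi\equiv1$, we have

$$
\Phi(r,v)=v+\int_0^1\big(rv^2+8r^2v^3\big)\,dt ,
$$

so (C1)–(C2) hold for small $\rho$. On constant functions, $T$ reduces to $f(a)=\min\{a,2a\}+a^2+8a^3$.

Start (1) from a small constant $a>0$. Then $y=\frac12(a+a^2)+O(a^3)$, and

$$
z=\frac{f'(y)a-f(a)}{f'(y)}=-a^3+O(a^4).
$$

The point $z$ has crossed the kink, so $f(z)=2z+O(z^2)$. On the other hand, $2/f'(y)-1/f'(a)=1+O(a)$. The next iterate is therefore $a^3+O(a^4)$, which is again positive. Hence **the order of (1) is exactly three** in this example.

By Taylor expansion, two Newton steps give $a^4+O(a^5)$, and the step (3) with the coefficients (4) gives $\frac{64}5a^5+O(a^6)$. The latter is positive, so the shift can be omitted here. Table 1 is computed from these leading terms with $a_0=10^{-4}$. Each method uses two values of $T$ and two of $T'$ per iteration.

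**Table 1:** Rounded values of $-\log_{10}\|x_n-x^*\|$

| $n$ | Method (1) | Two Newton steps | Method (3)–(4) |
|---|---|---|---|
| 0 | 4 | 4 | 4 |
| 1 | 12 | 16 | 19 |
| 2 | 36 | 64 | 93 |
| 3 | 108 | 256 | 466 |
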